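\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adv}{adv}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\trR}{\tr_{\mathsf R}}

\title{The Power of Random Bases:\\
\Large Optimally robust certification of\\ highly entangled states with untrusted devices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $k\ge2$ non-communicating devices each measure a $D$-dimensional share of a quantum state in a random basis. If the devices are trusted, the linear cross-entropy score of the outcomes estimates the fidelity with a highly entangled target. We prove that the same score is still a lower bound on the fidelity when the devices are \emph{untrusted}, up to local channels, global complex conjugation, and an additive error that vanishes as $D$ grows. There is no multiplicative loss, and the bound holds over the whole range of fidelities.

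For fixed $k$ and $\gamma>0$, this applies to \emph{every} pure target whose entanglement min-entropy across each cut is at least $(\frac34+\gamma)\log D$. For Haar-typical targets it applies to any number of devices with $D\ge k^{20}$, so devices of $O(\log n)$ qubits suffice for all but a $2^{-n}$ fraction of $n$-qubit states. In both cases the number of rounds is independent of the system size. For fixed $k$, adding an untrusted GHZ state extends the test to all pure targets. The main tool is a rounding theorem in the spirit of Gleason's theorem: in this test, the best response of a device is, up to a small error, an honest measurement of a state that it extracts locally.
\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Quantum state certification} is the problem of checking that a lab state $\rho$ is close to a known pure target $\ket\psi$, using measurements much simpler than the projection onto $\ket\psi$. Single-qubit measurements suffice for almost all $n$-qubit targets \cite{HPS}, and for all targets if they are adaptive \cite{GHO}. These tests only tolerate an infidelity that vanishes with $n$. Coladangelo, Li, Slote and Wu \cite{CLSW} gave a \emph{robust} test for almost all targets. It uses few-qubit measurements and constantly many copies, and it loses only a factor $2+o(1)$ in the infidelity. A constant loss has since been achieved with single-qubit measurements alone \cite{CLS,DLH}.

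\paragraph{Certification without trust.}
These guarantees assume that the measurements performed are the ones requested. \emph{Self-testing} \cite{MY} drops that assumption. The system is divided among devices that cannot communicate, and nothing else is assumed about them.

Much less is known about robustness in this setting. Size-independent robustness is known for special targets, such as many EPR pairs \cite{NV} and GHZ states \cite{CZSZ}. Even there, the bounds lose at least a constant factor in the infidelity, so they become trivial once the lab state is noisy enough. For typical $n$-qubit targets, the best test we know of is due to Liu et al.\ \cite{LHD}. It uses auxiliary Bell pairs and $\mathrm{poly}(n)$ rounds, and it tolerates inverse-polynomial noise. We ask whether these losses are necessary.

\begin{center}
\emph{Can untrusted devices certify the same fidelity as trusted ones,\\ using a comparable number of copies?}
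\end{center}

\subsection{Main results}

We show that they can, if the target is sufficiently entangled and each device can measure its own share in a random basis.

Let $\ket\psi\in(\C^D)^{\otimes k}$ with $k\ge2$ and $D\ge4$. Write $\psi=\ket\psi\!\bra\psi$, and let $\psi_S$ be its reduced state on $S\subseteq[k]$. We quantify entanglement by
\[
\alpha(\psi)=\max_{\emptyset\ne S\subsetneq[k]}\|\psi_S\|\ \ge\ 1/D .
\]
Thus $-\log\alpha$ is the smallest entanglement min-entropy across a cut. Logarithms are in base two.

The devices share a state $\rho$ on $\cH_1\otimes\dots\otimes\cH_k$, where the $\cH_j$ have arbitrary finite dimensions. The statistics cannot reveal local preprocessing, or complex conjugation of the whole experiment \cite{MM}. The appropriate notion of fidelity is therefore the \emph{extractable fidelity} \cite{Kan}, in the form that allows conjugation:
\begin{equation}\label{eq:F}
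F_\psi(\rho)=\max_{\Lambda_1,\dots,\Lambda_k}\tr\Big[(\Lambda_1\otimes\dots\otimes\Lambda_k)(\rho)\,\big(\psi\otimes\ket{0^k}\!\bra{0^k}+\overline\psi\otimes\ket{1^k}\!\bra{1^k}\big)\Big].
\end{equation}
Here $\Lambda_j$ is a channel from $\cH_j$ to a $D$-dimensional register and one flag bit.

One round of our test produces a score $W\ge0$, defined in Section~\ref{sec:test}. We say that the test \emph{has error $\Delta$ for $\psi$} if both of the following hold.
\begin{itemize}
\item (Completeness) For honest devices holding any state $\rho$ on $(\C^D)^{\otimes k}$,
\[\big|\E W-1-\braket{\psi|\rho|\psi}\big|\le\Delta .\]
\item (Soundness) For arbitrary devices holding any state $\rho$,
\[\E W-1\le F_\psi(\rho)+\Delta .\]
\end{itemize}

\begin{theorem}[Optimal robustness for all highly entangled states]\label{thm:all}
For every $k\ge2$ there is a constant $C_k$ with the following property. For every $D\ge4$ and every pure target $\ket\psi\in(\C^D)^{\otimes k}$, the test has error
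\[
\Delta=C_k(\log D)^k\big(D^{3/4}\alpha(\psi)\big)^{2/5},
\]
provided this number is at most $1$.
\end{theorem}

For fixed $k$ and $\gamma>0$, the error is $D^{-\Omega(1)}$ whenever $\alpha\le D^{-3/4-\gamma}$. This is exponentially small in the number of qubits. We point out two features of the theorem.
\begin{enumerate}
\item \emph{No multiplicative loss.} Up to an additive $2\Delta$, a lab state of fidelity $0.99$ is certified at $0.99$, and one of fidelity $0.01$ is certified at $0.01$. In fact, the largest expected score that any measurements achieve on $\rho$ is $1+F_\psi(\rho)\pm\Delta$ (see Lemma~\ref{lem:standard}). We know of no earlier test with this property, even for EPR pairs.
\item \emph{No typicality assumption.} Only the largest Schmidt coefficients of the target matter. Maximally entangled states, $D$-level GHZ states, and tensor powers of a connected $k$-qubit graph state all have $\alpha=1/D$.
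\end{enumerate}

For typical targets the number of devices may grow, so that each measurement involves only a few qubits.

\begin{theorem}[Optimal robustness with few-qubit measurements]\label{thm:haar}
There is an absolute constant $C$ with the following property. Let $k\ge2$ and $D\ge k^{20}$. For all but an $e^{-kD}$ Haar fraction of targets in $(\C^D)^{\otimes k}$, the test has error $\Delta=CD^{-1/50}$, provided this number is at most $1$.

In particular, if $n$ qubits are divided into at least two equal blocks of at least $20\log n$ qubits, the error is $O(n^{-2/5})$ for all but a $2^{-n}$ fraction of targets, for large $n$.
\end{theorem}

Repetition turns these bounds into an estimator. The devices may have memory and may communicate between rounds. Let $\rho_t$ be their state at the start of round $t$, conditioned on the earlier transcript.

\begin{cor}[Size-independent copy complexity]\label{cor:rounds}
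Let $0<\epsilon,\delta<1/2$. In the setting of either theorem, $N=O(\epsilon^{-2}\log(1/\delta))$ rounds yield a number $\widehat F$ with the following guarantees.
\begin{itemize}
\item (Completeness) If the measurements are honest, then $\widehat F\ge\frac1N\sum_t\braket{\psi|\rho_t|\psi}-\Delta-\epsilon$ with probability at least $1-\delta$.
\item (Soundness) For arbitrary devices, $\widehat F\le\frac1N\sum_tF_\psi(\rho_t)+\Delta+\epsilon$ with probability at least $1-\delta$.
\end{itemize}
The implied constant depends only on $k$ for Theorem~\ref{thm:all}, and is absolute for Theorem~\ref{thm:haar}.
\end{cor}

This is the rate at which one can estimate the bias of a coin, so trusted measurements cannot estimate a fidelity any faster.

If the target is not entangled enough, the missing entanglement can be supplied separately, and it need not be trusted. Let $\ket{\mathrm{GHZ}_r}=r^{-1/2}\sum_{i=1}^r\ket i^{\otimes k}$.

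\begin{cor}[All targets, with an auxiliary GHZ state]\label{cor:ghz}
Fix $k\ge2$. Let $\ket\phi\in(\C^d)^{\otimes k}$ be any pure state, and let $r\ge d^4$ be sufficiently large in terms of $k$. Run the test for $\ket\phi\otimes\ket{\mathrm{GHZ}_r}$. There is $\Delta=O_k((\log r)^kr^{-1/40})$ such that honest devices holding $\rho\otimes\mathrm{GHZ}_r$ have $|\E W-1-\braket{\phi|\rho|\phi}|\le\Delta$, and arbitrary devices holding any state $\rho'$ have $\E W-1\le F_\phi(\rho')+\Delta$.
\end{cor}
\begin{proof}
For $\psi=\phi\otimes\mathrm{GHZ}_r$ we have $D=dr\le r^{5/4}$ and $\alpha\le1/r$, so $D^{3/4}\alpha\le r^{-1/16}$. Discarding the auxiliary registers shows that $F_\psi\le F_\phi$. Now apply Theorem~\ref{thm:all}.
\end{proof}

\subsection{The certification test}\label{sec:test}

One round proceeds as follows.
\begin{enumerate}
\item Send each device an independent random orthonormal basis of $\C^D$.
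\item Device $j$ names one vector $u_j$ of its basis. An \emph{honest} device finds it by measuring its share in that basis.
\item Output the score
\[
W=D^k\,\big|\braket{u_1\otimes\dots\otimes u_k|\psi}\big|^2 .
\]
\end{enumerate}
The bases may be Haar-random. When $D=2^m$, they may instead be given by random circuits of size $\mathrm{poly}(m)$; see Definition~\ref{def:adm} and Appendix~\ref{app:eff}.

The test itself is not new. The score is the linear cross-entropy benchmark \cite{Arute}, and its completeness is the usual calculation behind classical shadows \cite{HKP}. Our contribution is its soundness for untrusted devices.

\subsection{Proof ideas}

A \emph{device} $M$ on $\cH$ assigns a POVM $(M^U_a)_{a\in[D]}$ to each basis $U=(u_a)_{a\in[D]}$. The assignment is measurable and otherwise arbitrary. Call the device \emph{standard} if
\begin{equation}\label{eq:standard}
M_a^U=T(u_au_a^\dagger),\qquad T(X)=T_0(X)+T_1(X^{\mathsf T}),
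\end{equation}
where $T_0,T_1$ are completely positive and $T(I)=I$. A standard device first applies a fixed channel that outputs a $D$-dimensional register and a flag. It then measures the register in the basis $U$ or $\overline U$, according to the flag. If all devices are standard, a short calculation shows that $\E W-1$ is essentially the trace in \eqref{eq:F}.

\paragraph{A rounding theorem.}
Most self-testing proofs derive approximate algebraic relations from a nearly perfect score, and this step is lossy. We instead replace the devices by standard ones, one at a time. The shared state does not change, and the score hardly decreases.

From the point of view of one device, the others are summarized by a linear map $\cC$: the answer $u$ is rewarded according to the observable $\cC(uu^\dagger)$ on their systems. Fix a Hilbert--Schmidt orthonormal basis $E_0=I/\sqrt D,E_1,\dots,E_{D^2-1}$ of Hermitian $D\times D$ matrices.

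\begin{theorem}[Standard devices are nearly best responses]\label{thm:round}
Let $\rho$ be a state on $\cH\otimes\cH'$. Let $\cC$ be a Hermiticity-preserving linear map from $D\times D$ matrices to operators on $\cH'$, and suppose that
\begin{equation}\label{eq:K}
\sum_i\cC(E_i)^2\preceq KD\cdot I,\qquad\text{where }1\le K\le\sqrt D .
\end{equation}
Put $\eta=(K/\sqrt D)^{1/5}$. For a device $M$ on $\cH$, define its advantage over a random answer by
\[
\adv(M)=\E_U\sum_a\tr\big[\rho\,\big(M^U_a\otimes\cC(u_au_a^\dagger-I/D)\big)\big].
\]
Then there is a standard device $M^*$ with $\adv(M^*)\ge0$ such that every device $M$ satisfies
\[
\adv(M)\le(1+C\eta\log D)\,\big(\adv(M^*)+\eta\big).
\]
The constant $C$ is absolute. In particular, it does not depend on $\dim\cH$ or $\dim\cH'$.
\end{theorem}

Gleason's theorem \cite{Gle} derives linearity from the assumption that the probability of an outcome does not depend on the rest of the basis. Theorem~\ref{thm:round} makes no such assumption. It shows that this dependence is of almost no use. To prove it, we write the best standard response as a semidefinite program, and show that a dual solution also bounds every other response.

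\paragraph{Conditional states.}
To verify \eqref{eq:K}, we condition on the answers of all but two devices. This follows the use of conditional target states in \cite{HPS,CLSW}. A dishonest device chooses its answer, but it does not choose its basis. For random bases, \emph{every} possible answer leaves a conditional target with small Schmidt coefficients. Bessel's inequality then gives \eqref{eq:K}, with $K\approx(D\alpha)^2$ up to logarithms.

\subsection{Discussion and future work}

\paragraph{Simpler measurements.}
Our devices measure their whole share jointly, and Theorem~\ref{thm:haar} needs shares of logarithmically many qubits. The results therefore say nothing about single-qubit devices. They are also asymptotic, since the exponents in $\Delta$ are small.

\paragraph{Less entanglement.}
Some hypothesis on $\psi$ is needed. For a product target and Haar-random bases, classical devices can name the basis vector of largest overlap and score about $(\ln D)^k$. We do not know whether the exponent $3/4$ can be lowered.

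\paragraph{Certifying measurements.}
We certify the state, in the sense of \eqref{eq:F}. The channels in our proof may depend on $\rho$ and $\psi$, and we make no claim that the original measurements are close to standard ones. It would be interesting to obtain a single family of channels for all targets.

\subsection{Access model}

The bases do not depend on the target. In each round the verifier needs one number, namely $|\braket{u_1\otimes\dots\otimes u_k|\psi}|$. This access is stronger than the two-basis oracle of \cite{CLSW}, and in general the number cannot be computed efficiently. The devices may know $\psi$ completely and have unlimited computational power.

\subsection{Additional related work}

Exact self-tests are known for all pure bipartite entangled states \cite{CGS}, for multipartite states with the help of a network \cite{SBRAH}, and for multipartite states in the usual Bell scenario \cite{BCAAS,All}. Our concern is robustness that does not degrade with the dimension. Arnon-Friedman and Yuen \cite{AY} certify large entanglement of formation in noisy states, rather than fidelity with a target. Classical shadows with untrusted devices are studied in \cite{Shadows}, using additional CHSH tests. The tests of \cite{CZSZ,LHD} place each target qubit with its own party, which is a finer division than ours.

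Bell inequalities built from random tripartite states appear in \cite{PWPVJ,BV}, where the goal is a large ratio between quantum and classical values. Kretschmer \cite{Kre} proved a query-complexity analogue of a Tsirelson bound for the cross-entropy score. Our theorems imply the bound $2+\Delta$ for non-communicating devices.

The semidefinite program below is a variant of the one for conditional min-entropy \cite{KRS}. The fact that random measurements preserve entanglement between the remaining parties goes back to work on entanglement of assistance \cite{SVW}. Iterating the noncommutative Khintchine inequality is a technique of Haagerup and Pisier \cite{HP}.

\section{Optimal robustness for highly entangled states}

\subsection{The bases and notation}

Throughout, $C$ denotes an absolute constant and $C_k$ a constant depending only on $k$. Both may change from line to line. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norm. Set
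\[
p=2\lceil\log D\rceil\ge4 .
\]

\begin{definition}\label{def:adm}
A random orthonormal basis $U=(u_a)_{a\in[D]}$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(i)] $\E\sum_a\braket{u_a|X|u_a}\,u_au_a^\dagger=(X+\tr(X)I)/(D+1)$ for every matrix $X$.
\item[(ii)] $\E\sum_af(u_a)\le2D\,\E_{u\sim\mathrm{Haar}}f(u)$ for every nonnegative function on the unit sphere of the form $f(u)=\braket{u^{\otimes p}|A|u^{\otimes p}}$.
\end{enumerate}
\end{definition}

Haar-random bases are admissible, and all our results hold for every admissible distribution. Multiplying by powers of $\|u\|^2$ shows that (ii) covers every nonnegative phase-invariant polynomial of degree at most $p$ in each of $u$ and $\bar u$.

For an operator $x=\sum_{a,b}\ket a\!\bra b\otimes x_{ab}$ on $\mathsf R\otimes\cH$, let $x^\Gamma$ be its partial transpose on $\mathsf R$. For a vector $v\in\mathsf R$, let $x[v]=\sum_{a,b}\bar v_av_bx_{ab}$. Then $x^\Gamma[v]=x[\bar v]$.

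\begin{lem}\label{lem:pt}
If $x$ is Hermitian, then $\|x^\Gamma\|\le\|\trR|x|\,\|$ and $\trR (x^\Gamma)^2=\trR x^2$. Moreover, $x\mapsto\|\trR x^2\|^{1/2}$ is a norm on Hermitian operators.
\end{lem}
\begin{proof}
The maps $A\mapsto\tr(A)I\pm A^{\mathsf T}$ have Choi matrices $I\pm\mathrm{SWAP}\succeq0$, so they are completely positive. Applying them to the positive and negative parts of $x$ gives $\pm x^\Gamma\preceq I\otimes\trR|x|$. Both partial traces in the second claim equal $\sum_{a,b}x_{ab}x_{ba}$. Finally, $\|\trR x^2\|^{1/2}$ is the operator norm of the block row with entries $x_{ab}$.
\end{proof}

\subsection{Proof of robustness}

The analysis depends on the target through two parameters. The first controls its marginals:
\[
\beta=\alpha+\sum_{\emptyset\ne S\subsetneq[k]}\max\big\{\|\psi_{S'}\|:\ S'\subseteq S,\ |S'|\ge|S|/2\big\}\ \le\ 2^k\alpha .
\]
The second controls its conditional states. Choose two devices, and let $u$ be a product of unit vectors on the other $k-2$ registers. Let $\Psi_u$ be the unnormalized vector $(I\otimes I\otimes\bra u)\ket\psi$, viewed as a $D\times D$ matrix. Define
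\[
\kappa^2=\max_{\text{pairs of devices}}\ \E\,\max_u\big(D^{k-1}\|\Psi_u\|^2\big)^2 .
\]
The expectation is over the other $k-2$ bases, and $u$ ranges over the $D^{k-2}$ possible tuples of answers. For $k=2$ this gives $\kappa=D\alpha$. We always have $\kappa\ge1$, since $\sum_u\|\Psi_u\|_2^2=1$.

\begin{prop}\label{prop:main}
There is an absolute constant $C$ such that the test has error
\[
\Delta=Ck\,(\kappa^2/\sqrt D)^{1/5}\log D+\beta,
\]
provided this number is at most $1$.
\end{prop}

Associate with each device the linear map
\[
\Phi(X)=D\,\E_U\sum_a\braket{u_a|X|u_a}M^U_a .
\]
The bases are independent, so
\begin{equation}\label{eq:EW}
\E W=\tr\big[\rho\,(\Phi_1\otimes\dots\otimes\Phi_k)(\psi)\big].
\end{equation}

\begin{lem}[Standard devices]\label{lem:standard}
Suppose all devices are standard, with channels $\Lambda_j$, and let $F_\Lambda$ be the trace in \eqref{eq:F} for these channels. Then
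\[
1+F_\Lambda-\beta-2k/D\ \le\ \E W\ \le\ 1+F_\Lambda+\beta .
\]
\end{lem}
\begin{proof}
By admissibility (i), a standard device has $\Phi(X)=\frac D{D+1}(T(X)+\tr(X)I)$. For $J\subseteq[k]$, let $\rho^J$ be the unnormalized output of the channels on the event that exactly the flags in $J$ equal $1$. These operators are positive and their traces sum to one. Expanding \eqref{eq:EW} gives
\[
\E W=\Big(\frac D{D+1}\Big)^k\sum_{J\subseteq[k]}\sum_{S\subseteq[k]}\tr\big[\rho^J\,(\psi_S^{\Gamma_{S\cap J}}\otimes I)\big],
\]
where $\Gamma_{S\cap J}$ transposes the registers in $S\cap J$.

The terms with $S=\emptyset$ sum to $1$. The two terms with $S=[k]$ and $J\in\{\emptyset,[k]\}$ sum to $F_\Lambda$. For the others, Lemma~\ref{lem:pt} and the invariance of the norm under full transposition give
\[
\|\psi_S^{\Gamma_{S\cap J}}\|\le\min\big\{\|\psi_{S\setminus J}\|,\|\psi_{S\cap J}\|\big\}.
\]
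If $S=[k]$, this is at most $\alpha$. Otherwise, use whichever of $S\setminus J$ and $S\cap J$ is larger. Hence the remaining terms sum to at most $\beta$ in absolute value. The prefactor lies in $[1-k/D,1]$, which finishes the proof.
\end{proof}

Honest devices are standard with $F_\Lambda=\braket{\psi|\rho|\psi}$, so Lemma~\ref{lem:standard} gives completeness. For soundness, single out a device, say the first. Then
\begin{equation}\label{eq:env}
\E W=\E_U\sum_a\tr\big[\rho\,\big(M^U_a\otimes\cC(u_au_a^\dagger)\big)\big],\qquad
\cC(X)=D\,(\Phi_2\otimes\dots\otimes\Phi_k)\big(\tr_1[(X\otimes I)\psi]\big).
\end{equation}

\begin{lem}\label{lem:env}
For arbitrary devices $2,\dots,k$, the map $\cC$ satisfies $\sum_i\cC(E_i)^2\preceq2\kappa^2D\cdot I$.
\end{lem}
\begin{proof}
First consider the map $\Phi$ of a single device. By admissibility (i), the functions $(U,a)\mapsto\sqrt{D+1}\braket{u_a|E_i|u_a}$ with $i\ge1$ are orthonormal for the measure $\E_U\sum_a$. For any vector $v$, Bessel's inequality gives
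\[
\sum_{i\ge1}\|\Phi(E_i)v\|^2\le\frac{D^2}{D+1}\,\E_U\sum_a\|M^U_av\|^2\le D\|v\|^2 .
\]
Also $\Phi(E_0)=\sqrt D\,I$. So the linear map $X\mapsto\Phi(X)v$ has squared Hilbert--Schmidt norm at most $2D\|v\|^2$.

Now expand $\Phi_3,\dots,\Phi_k$, and write $M_u$ for the joint POVM of these devices. We obtain
\[
\cC(X)=\E\sum_uD^{k-1}\,\Phi_2\big(N_u(X)\big)\otimes M_u,\qquad N_u(X)=\Psi_u^{\mathsf T}X^{\mathsf T}\overline{\Psi_u}.
\]
Since $\|N_u(X)\|_2\le\|\Psi_u\|^2\|X\|_2$, the previous paragraph gives
\[
\sum_i\Phi_2\big(N_u(E_i)\big)^2\preceq2D\,\|\Psi_u\|^4\,I .
\]
The map $(Z_u)\mapsto\E\sum_uZ_u\otimes M_u$ is unital and positive. Kadison's inequality states that $\mathcal R(Z)^2\preceq\mathcal R(Z^2)$ for any such map $\mathcal R$ and any Hermitian $Z$. Therefore
\[
\sum_i\cC(E_i)^2\preceq2D\,\E\sum_u\big(D^{k-1}\|\Psi_u\|^2\big)^2\,I\otimes M_u\preceq2D\kappa^2I.\qedhere
\]
\end{proof}

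\begin{proof}[Proof of Proposition~\ref{prop:main} from Theorem~\ref{thm:round}]
Put $K=2\kappa^2$ and $\eta=(K/\sqrt D)^{1/5}$. If the constant in the proposition is large enough, then $\Delta\le1$ implies $K\le\sqrt D$, $k\eta\log D\le1$ and $\beta\le1$. We also have $\beta+2k/D\le\Delta$, so completeness holds.

Let $\omega_0$ be the expected score of the given devices. For $j=1,\dots,k$ in turn, replace device $j$ by the standard device of Theorem~\ref{thm:round}, with $\cC$ defined as in \eqref{eq:env} by the current other devices. Lemma~\ref{lem:env} supplies \eqref{eq:K} at every step. Let $\omega_j$ be the expected score after step $j$.

At step $j$, the expected score is the advantage of device $j$ plus the expected score $r_j$ obtained when that device answers uniformly at random. Since $r_j\ge0$,
\[
\omega_{j-1}\le r_j+(1+C\eta\log D)(\omega_j-r_j+\eta)\le(1+C\eta\log D)(\omega_j+\eta).
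\]
The state $\rho$ never changes, so Lemma~\ref{lem:standard} gives $\omega_k\le1+F_\psi(\rho)+\beta\le3$. Hence
\[
\omega_0\le(1+C\eta\log D)^k(\omega_k+k\eta)\le1+F_\psi(\rho)+\beta+O(k\eta\log D).\qedhere
\]
\end{proof}

To bound $\kappa$ we use the noncommutative Khintchine inequality.

\begin{lem}[\cite{LP,Pis}]\label{lem:nck}
Let $g_i$ be independent standard complex Gaussians, and let $A_i$ be matrices of the same shape. For $p\ge2$,
\[
\Big(\E\Big\|\sum_ig_iA_i\Big\|_p^p\Big)^{1/p}\le C\sqrt p\,\big(\|\mathrm{row}(A_i)\|_p+\|\mathrm{col}(A_i)\|_p\big),
\]
where $\mathrm{row}$ and $\mathrm{col}$ arrange the $A_i$ in a block row and a block column.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix two devices. Define $\Psi_g$ like $\Psi_u$, with independent standard Gaussian vectors in place of the $k-2$ unit vectors. Apply Lemma~\ref{lem:nck} once for each Gaussian vector. This produces $2^{k-2}$ block matrices, each of which is $\ket\psi$ reshaped across a cut that separates the two devices. Each has operator norm at most $\sqrt\alpha$, and so has Schatten $p$-norm at most $D^{k/p}\sqrt\alpha\le2^{k/2}\sqrt\alpha$. Thus
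\[
(\E\|\Psi_g\|_p^p)^{1/p}\le C_k\,p^{(k-2)/2}\sqrt\alpha .
\]
A Gaussian vector in $\C^D$ is a Haar-random unit vector times an independent length, and the $p$-th moment of that length is at least $D^{p/2}$. So the same bound holds for $D^{(k-2)/2}\Psi_u$ when the factors of $u$ are Haar-random. Applying admissibility (ii) to each of the $k-2$ bases gives
\[
\E\max_u\big\|D^{(k-2)/2}\Psi_u\big\|^4\le\Big(\E\sum_u\big\|D^{(k-2)/2}\Psi_u\big\|_p^p\Big)^{4/p}\le(2D)^{4(k-2)/p}\,C_k\,p^{2(k-2)}\alpha^2 .
\]
Hence $\kappa\le C_k(\log D)^{k-2}D\alpha$. Substitute this and $\beta\le2^k\alpha$ into Proposition~\ref{prop:main}.
\end{proof}

\subsection{Proof of the rounding theorem}

From now on $\mathsf R=\C^D$. We derive Theorem~\ref{thm:round} from the following inequality.

\begin{lem}\label{lem:key}
Let $y$ be a Hermitian operator on $\mathsf R\otimes\cH$ such that
\[
y\preceq I,\qquad y^\Gamma\preceq I,\qquad\trR y=0,\qquad\trR y^2\preceq(K'/D)\,I,
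\]
where $1\le K'\le\sqrt D$. For every density matrix $\sigma$ and every device $M$ on $\cH$,
\[
\E_U\sum_a\tr\big[\sigma^{1/2}M^U_a\sigma^{1/2}\;Dy[u_a]\big]\le1+C\,(K'/\sqrt D)^{1/3}\log D .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:round} from Lemma~\ref{lem:key}]
We may assume that the reduced state $\rho_\cH$ is invertible. Indeed, the advantage depends only on the compression of $M$ to the support of $\rho_\cH$, and a standard device on the support extends to $\cH$ by answering uniformly on the complement.

For $i\ge1$ let $L_i=\tr_{\cH'}[\rho\,(I\otimes\cC(E_i))]$, and put $z=\frac1D\sum_{i\ge1}E_i\otimes L_i$. Then $\trR z=0$ and
\begin{equation}\label{eq:advz}
\adv(M)=\E_U\sum_a\tr\big[M^U_a\;Dz[u_a]\big].
\end{equation}
The map $Z\mapsto\rho_\cH^{-1/2}\tr_{\cH'}[\rho\,(I\otimes Z)]\rho_\cH^{-1/2}$ is unital and positive. By Kadison's inequality and \eqref{eq:K}, the operators $B_i=\rho_\cH^{-1/2}L_i\rho_\cH^{-1/2}$ satisfy $\sum_{i\ge1}B_i^2\preceq KD\cdot I$.

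\medskip\noindent\emph{The best standard device.}
Describe a standard device \eqref{eq:standard} by the Choi matrices $c_l=\sum_{a,b}\ket a\!\bra b\otimes T_l(\ket a\!\bra b)$, for $l=0,1$. The constraints on them are exactly $c_0,c_1\succeq0$ and $\trR(c_0+c_1)=I$. By admissibility (i) and the identity $\sum_iE_i\otimes E_i=\mathrm{SWAP}$, the advantage is
\[
\frac1{D+1}\sum_{i\ge1}\tr[T(E_i)L_i]=\frac D{D+1}\big(\tr[z^\Gamma c_0]+\tr[zc_1]\big).
\]
Let $\tau$ be the maximum of the last bracket, and let $M^*$ attain it. This semidefinite program and its dual are both strictly feasible. So there is a Hermitian operator $\sigma_0$ with
\[
\tr\sigma_0=\tau,\qquad I\otimes\sigma_0\succeq z,\qquad I\otimes\sigma_0\succeq z^\Gamma .
\]
Taking the partial trace shows that $\sigma_0\succeq0$. In particular $\tau=(1+1/D)\adv(M^*)\ge0$.

\medskip\noindent\emph{An arbitrary device.}
Put
\[
\sigma_1=\sigma_0+\eta\rho_\cH,\qquad y=(I\otimes\sigma_1^{-1/2})\,z\,(I\otimes\sigma_1^{-1/2}).
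\]
Then $y\preceq I$, $y^\Gamma\preceq I$ and $\trR y=0$. The operator $G=\sigma_1^{-1/2}\rho_\cH^{1/2}$ has $\|G\|^2\le1/\eta$, so
\[
\trR y^2=\frac1{D^2}\sum_{i\ge1}(GB_iG^\dagger)^2\preceq\frac K{\eta^2D}\,I .
\]
Apply Lemma~\ref{lem:key} with $K'=K/\eta^2=\eta^3\sqrt D$ and $\sigma=\sigma_1/(\tau+\eta)$. By \eqref{eq:advz},
\[
\adv(M)\le(1+C\eta\log D)(\tau+\eta).
\]
Since $1/D\le\eta$, the factor $1+1/D$ in $\tau$ can be absorbed into $C$.
\end{proof}

It remains to prove Lemma~\ref{lem:key}. Concentration bounds in operator norm would lose a factor depending on $\dim\cH$. We avoid this by working with the weighted norms
\[
\|X\|_{\ell,\sigma}=\big\|\sigma^{1/(2\ell)}X\sigma^{1/(2\ell)}\big\|_\ell\ \le\ \|X\| .
\]

\begin{lem}\label{lem:holder}
Let $\ell\ge2$ be even. Let $X(u)$ be a Hermitian-valued function for which $\|X(u)\|_{\ell,\sigma}^\ell$ is a polynomial covered by admissibility (ii). Then every device satisfies
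\[
\E_U\sum_a\tr\big[\sigma^{1/2}M^U_a\sigma^{1/2}X(u_a)\big]\le\Big(2D\,\E_{u\sim\mathrm{Haar}}\|X(u)\|_{\ell,\sigma}^\ell\Big)^{1/\ell}.
\]
\end{lem}
\begin{proof}
Let $\ell'$ be the conjugate exponent. Each trace is at most $\|M^U_a\|_{\ell',\sigma}\|X(u_a)\|_{\ell,\sigma}$. The Araki--Lieb--Thirring inequality \cite{Ara} states that $\tr(BAB)^t\le\tr B^tA^tB^t$ for $A,B\succeq0$ and $t\ge1$. It gives $\|M^U_a\|_{\ell',\sigma}^{\ell'}\le\tr[\sigma M^U_a]$, and these numbers sum to one over $a$. Now apply H\"older's inequality to $\E_U\sum_a$, and then admissibility (ii).
\end{proof}

We also need an estimate for $\ell=2$. The number $\|X\|_{2,\sigma}^2$ is the Hilbert--Schmidt inner product of $\sigma^{1/2}X$ and $X\sigma^{1/2}$. By Cauchy--Schwarz, any finite family of operators therefore satisfies
\begin{equation}\label{eq:geo}
\sum_j\|X_j\|_{2,\sigma}^2\le\Big\|\sum_jX_j^\dagger X_j\Big\|^{1/2}\,\Big\|\sum_jX_jX_j^\dagger\Big\|^{1/2}.
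\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Set
\[
\lambda=(K'/\sqrt D)^{1/3}\le1,\qquad\nu=\frac{K'}{D\lambda^2}=\frac\lambda{\sqrt D}\le1 .
\]
Thus $\trR y^2=\trR(y^\Gamma)^2\preceq\lambda^2\nu I$. Let $g$ be a standard complex Gaussian vector in $\mathsf R$, and let $u=g/\|g\|$, which is Haar-random. For any operator $x$, write $x^\circ=x[g]-\trR x$. The length of $g$ is independent of $u$, so
\begin{equation}\label{eq:cond}
Dx[u]=\trR x+\E[x^\circ\mid u].
\end{equation}

\medskip\noindent\emph{Step 1: splitting off the large eigenvalues.}
Define, by functional calculus,
\[
w=y\,\mathbf 1[|y|>\lambda],\qquad w'=y^\Gamma\,\mathbf 1[|y^\Gamma|>\lambda],\qquad P=\mathbf 1[y>\lambda],\qquad Q=\mathbf 1[y^\Gamma>\lambda],
\]
and put
\[
s=y-w-(w')^\Gamma,\qquad q=P+Q^\Gamma .
\]
Since $y,y^\Gamma\preceq I$, we have $w\preceq P$ and $w'\preceq Q$. Hence, for every unit vector $u$,
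\begin{equation}\label{eq:split}
y[u]=w[u]+w'[\bar u]+s[u]\preceq q[u]+s[u].
\end{equation}
We have $P\preceq y^2/\lambda^2$ and $|w|\preceq y^2/\lambda$, and likewise for $Q$ and $w'$ with $y^\Gamma$ in place of $y$. Together with Lemma~\ref{lem:pt}, this gives
\begin{equation}\label{eq:PQ}
\|\trR P\|,\ \|\trR Q\|,\ \|P^\Gamma\|,\ \|Q^\Gamma\|\le\nu .
\end{equation}
In the same way, each of $\trR w$, $\trR w'$, $w^\Gamma$ and $(w')^\Gamma$ has norm at most $\lambda\nu\le\lambda$.

Now $s=(y-w)-(w')^\Gamma$ and $s^\Gamma=(y^\Gamma-w')-w^\Gamma$. Also $\trR y=0$, $w^2\preceq y^2$ and $(w')^2\preceq(y^\Gamma)^2$. The triangle inequality and Lemma~\ref{lem:pt} therefore give
\begin{equation}\label{eq:s}
\|s\|,\ \|s^\Gamma\|,\ \|\trR s\|,\ \|\trR s^2\|^{1/2}\le3\lambda .
\end{equation}

\medskip\noindent\emph{Step 2: the operator $s$ contributes $O(\lambda\log D)$.}
Let $g'$ be an independent copy of $g$. Then $h=(g+g')/\sqrt2$ and $h'=(g-g')/\sqrt2$ are independent standard Gaussian vectors, and
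\[
s^\circ=\E_{g'}\big[s[g]-s[g']\big],\qquad s[g]-s[g']=\sum_{a,b}\big(\bar h_ah'_b+\bar h'_ah_b\big)s_{ab}.
\]
By Jensen's inequality,
\[
\big(\E\|s^\circ\|_{p,\sigma}^p\big)^{1/p}\le2\Big(\E\Big\|\sum_{a,b}\bar h_ah'_b\;\sigma^{1/(2p)}s_{ab}\,\sigma^{1/(2p)}\Big\|_p^p\Big)^{1/p}.
\]
Apply Lemma~\ref{lem:nck} to $h'$ and then to $\bar h$. The right side is at most $Cp$ times the sum of the Schatten $p$-norms of four block matrices. Without the weights, these matrices are $s$, $s^\Gamma$, and the block row and block column of all the $s_{ab}$. The last two have operator norm $\|\trR s^2\|^{1/2}$. So all four have operator norm at most $3\lambda$, by \eqref{eq:s}.

The weights multiply each matrix by $I_{d_1}\otimes\sigma^{1/(2p)}$ on the left and $I_{d_2}\otimes\sigma^{1/(2p)}$ on the right, where $d_1d_2=D^2$. By H\"older's inequality, each Schatten $p$-norm is at most $3\lambda D^{1/p}$. From \eqref{eq:cond}, \eqref{eq:s} and Jensen's inequality we get $(\E\|Ds[u]\|_{p,\sigma}^p)^{1/p}\le Cp\lambda$. Lemma~\ref{lem:holder} with $\ell=p$ now gives
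\begin{equation}\label{eq:small}
\E_U\sum_a\tr\big[\sigma^{1/2}M^U_a\sigma^{1/2}\;Ds[u_a]\big]\le C\lambda\log D .
\end{equation}

\medskip\noindent\emph{Step 3: the operator $q^\circ$ is nearly a projection.}
This step produces the sharp constant $1$. Let $\Xi=(q^\circ)^2-q^\circ$. Since $(I-q^\circ)^2\succeq0$,
\begin{equation}\label{eq:proj}
q^\circ\preceq I+\Xi .
\end{equation}
We claim that
\begin{equation}\label{eq:Xi}
\big(\E\|\Xi\|_{2,\sigma}^2\big)^{1/2}\le18\nu .
\end{equation}

The variables $\xi_{ab}=\bar g_ag_b-\delta_{ab}$ are orthonormal, and $x^\circ=\sum_{a,b}\xi_{ab}x_{ab}$. Wick's formula reads
\[
\xi_{ab}\xi_{cd}=\xi_{abcd}+\delta_{bc}\xi_{ad}+\delta_{ad}\xi_{cb}+\delta_{bc}\delta_{ad},
\]
where $\xi_{abcd}$ is the Wick-ordered product of $\bar g_a,g_b,\bar g_c,g_d$. Multiplying by $q_{ab}q_{cd}$ and summing gives
\[
(q^\circ)^2=\sum_{a,b,c,d}\xi_{abcd}\,q_{ab}q_{cd}+(q^2)^\circ+\big(((q^\Gamma)^2)^\Gamma\big)^\circ+\trR q^2 .
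\]
Because $P$ and $Q$ are projections, $q^2=P+e$ and $(q^\Gamma)^2=Q+e'$, where
\[
e=PQ^\Gamma+Q^\Gamma P+(Q^\Gamma)^2,\qquad e'=QP^\Gamma+P^\Gamma Q+(P^\Gamma)^2 .
\]
The terms $P^\circ$ and $(Q^\Gamma)^\circ$ add up to $q^\circ$. Therefore
\begin{equation}\label{eq:wick}
\Xi=\sum_{a,b,c,d}\xi_{abcd}\,q_{ab}q_{cd}+e^\circ+((e')^\Gamma)^\circ+\trR q^2 .
\end{equation}
We bound these terms in the norm of \eqref{eq:Xi}.
\begin{itemize}
\item By Lemma~\ref{lem:pt} and \eqref{eq:PQ}, $\|\trR q^2\|\le(2\sqrt\nu)^2$. So the last term contributes at most $4\nu$.

\item The Gram matrix of the variables $\xi_{abcd}$ has entries
$(\delta_{aa'}\delta_{cc'}+\delta_{ac'}\delta_{ca'})(\delta_{bb'}\delta_{dd'}+\delta_{bd'}\delta_{db'})$, so its norm is at most $4$. Both $\sum q_{ab}^\dagger q_{ab}$ and $\sum q_{ab}q_{ab}^\dagger$ equal $\trR q^2$. Hence \eqref{eq:geo} gives $\sum\|q_{ab}q_{cd}\|_{2,\sigma}^2\le(4\nu)^2$. The first term contributes at most $8\nu$.

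\item For any $x$ we have $\E\|x^\circ\|_{2,\sigma}^2=\sum_{a,b}\|x_{ab}\|_{2,\sigma}^2$. This quantity is unchanged if $x$ is replaced by $x^\dagger$ or $x^\Gamma$. By \eqref{eq:geo} it is at most $\|\trR x^\dagger x\|^{1/2}\|\trR xx^\dagger\|^{1/2}$.

For $x=PQ^\Gamma$, Lemma~\ref{lem:pt} and \eqref{eq:PQ} give
\[
\trR x^\dagger x\preceq\trR(Q^\Gamma)^2=\trR Q\preceq\nu I,\qquad
\trR xx^\dagger\preceq\nu^2\trR P\preceq\nu^3I .
\]
So the quantity is at most $\nu^2$. For $x=(Q^\Gamma)^2$ it is at most $\|\trR(Q^\Gamma)^4\|\le\nu^3\le\nu^2$. Thus $e$ contributes at most $3\nu$, and by symmetry so does $e'$.
\end{itemize}
Adding these bounds proves \eqref{eq:Xi}.

Put $\widetilde\Xi(u)=\E[\Xi\mid u]$. This is a Hermitian phase-invariant polynomial of degree at most two in each of $u$ and $\bar u$. By \eqref{eq:cond}, \eqref{eq:PQ} and \eqref{eq:proj},
\[
Dq[u]\preceq(1+2\nu)I+\widetilde\Xi(u)
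\]
for every unit vector $u$. By Jensen's inequality, $\widetilde\Xi$ also satisfies \eqref{eq:Xi}. Lemma~\ref{lem:holder} with $\ell=2$ gives
\begin{equation}\label{eq:big}
\E_U\sum_a\tr\big[\sigma^{1/2}M^U_a\sigma^{1/2}\;Dq[u_a]\big]\le1+2\nu+18\nu\sqrt{2D}\le1+C\lambda .
\end{equation}
The lemma follows from \eqref{eq:split}, \eqref{eq:small} and \eqref{eq:big}.
\end{proof}

\section{Optimal robustness with logarithmic-qubit measurements}

The bounds on $\kappa$ and $\beta$ used for Theorem~\ref{thm:all} grow exponentially with $k$. For typical targets they can be replaced by polynomial bounds, using a standard net argument.

\begin{lem}\label{lem:net}
With probability at least $1-e^{-kD}$ over a Haar-random $\ket\psi$, the following holds for all disjoint $S,S'\subseteq[k]$. If $v$ and $v'$ are unit vectors on $S$ and $S'$, and $u$ is a product of unit vectors on the remaining registers, then
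\[
\big|\braket{v\otimes v'\otimes u|\psi}\big|^2\le C\,\frac{D^{|S|}+D^{|S'|}+kD\log k}{D^k}.
\]
\end{lem}
\begin{proof}
Take $1/8$-nets for $v$ and $v'$, and a $1/(4k)$-net for each factor of $u$. By multilinearity, the supremum of the absolute overlap is at most twice its maximum over the product net. The logarithm of the size of this net is $O(D^{|S|}+D^{|S'|}+kD\log k)$. A fixed unit vector has squared overlap greater than $t/D^k$ with probability at most $e^{-t/2}$. Take a union bound over the net and the $3^k$ choices of $(S,S')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:haar}]
Assume the event of Lemma~\ref{lem:net}. Taking $S$ and $S'$ to be singletons gives $\kappa\le Ck\log k$.

Next take $S'=[k]\setminus S$. Since $D\ge k^{20}$ implies $kD\log k\le2D^{k/2}$, we get $\|\psi_S\|\le C(D^{-|S|}+D^{-(k-|S|)})$. Hence
\[
\beta\le C\sum_{\emptyset\ne S\subsetneq[k]}\big(D^{-|S|/2}+D^{-(k-|S|)}\big)\le C\big((1+D^{-1/2})^k-1\big)\le Ck/\sqrt D .
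\]
Using $k\le D^{1/20}$, the error in Proposition~\ref{prop:main} is at most
\[
Ck^{7/5}(\log k)^{2/5}D^{-1/10}\log D+Ck/\sqrt D\le CD^{-1/50}.
\]
For the last statement of the theorem, note that $D\ge n^{20}\ge k^{20}$ and $kD\ge n$.
\end{proof}

\appendix

\section{From one round to many}

The score of dishonest devices may have large variance. Since it is nonnegative, a logarithmic estimator in the style of Catoni \cite{Cat} needs a variance bound only for honest devices.

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
We first bound the second moment for honest devices holding any state $\rho$. For a Haar-random $u\in\C^D$ we have $D^3\E(uu^\dagger)^{\otimes3}\preceq6I$. Applying admissibility (ii) to each device, with $u$ now a product of $k$ Haar-random vectors, gives
\[
\E W^2\le2^kD^{3k}\,\E\big[\braket{u|\rho|u}\,|\!\braket{u|\psi}\!|^4\big]\le12^k .
\]
In the setting of Theorem~\ref{thm:haar} there is a bound independent of $k$. Condition on the bases and answers of devices $3,\dots,k$. Then $W$ equals $D^{k-2}\|\Psi_u\|_2^2$ times the two-device score for the normalized conditional target. Lemma~\ref{lem:net} with $S=\{1,2\}$ and $S'=\emptyset$ bounds the first factor by an absolute constant. The second factor has second moment at most $12^2$.

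Let $V\ge1$ be the relevant bound on $\E W^2$, and let $W_t$ be the score in round $t$. Set
\[
\theta=\frac\epsilon{2V},\qquad N=\big\lceil4V\epsilon^{-2}\ln(1/\delta)\big\rceil,\qquad
\widehat F=\frac1{\theta N}\sum_{t=1}^N\ln(1+\theta W_t)-1 .
\]
Write $\E_t$ for expectation conditioned on the transcript before round $t$. For arbitrary devices, one-round soundness gives
\[
\E_t[1+\theta W_t]\le e^{\theta(1+F_\psi(\rho_t)+\Delta)} .
\]
So $\prod_t(1+\theta W_t)\,e^{-\theta(1+F_\psi(\rho_t)+\Delta)}$ has expectation at most one. By Markov's inequality, $\widehat F$ exceeds $\frac1N\sum_tF_\psi(\rho_t)+\Delta+\epsilon/2$ with probability at most $e^{-\theta N\epsilon/2}\le\delta$.

For honest devices, the inequality $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$ gives
\[
\E_t\big[(1+\theta W_t)^{-1}\big]\le e^{-\theta(1+\braket{\psi|\rho_t|\psi}-\Delta-\epsilon/2)} .
\]
The same use of Markov's inequality proves completeness.
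\end{proof}

\section{Efficiently implementable bases}\label{app:eff}

\begin{prop}
For $D=2^m\ge4$ there is an admissible distribution of bases, each of which is obtained from the standard basis by a circuit of $\mathrm{poly}(m)$ two-qubit gates.
\end{prop}
\begin{proof}
Local random circuits with $\mathrm{poly}(m,p,\log(1/\zeta))$ gates have a $p$-th moment operator within $\zeta$ of that of the Haar measure, in the operator norm induced by $\|\cdot\|_2$ \cite{BHH}. Take $\zeta=(2D)^{-2p}$. Apply a uniformly random Clifford circuit, followed by an independent circuit of this kind. The Clifford group is a $2$-design, so condition (i) holds exactly.

For (ii), let $f(u)=\braket{u^{\otimes p}|A|u^{\otimes p}}$ be nonnegative. We may assume that $A$ is Hermitian and supported on the symmetric subspace. Under the Haar measure, $\E f^2$ is the average of $\tr[(A\otimes A)\pi]$ over permutations $\pi$ of $2p$ factors, divided by $\binom{D+2p-1}{2p}\le D^{2p}$. Each such trace is the squared Hilbert--Schmidt norm of a partial trace of $A$, and at least a $4^{-p}$ fraction of them equal $\|A\|_2^2$. Therefore
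\[
(2D)^{-2p}\|A\|_2^2\le\E f^2\le\|A\|_2\,\E f .
\]
For each basis vector, the mean of $f$ under our distribution differs from the Haar mean by at most $\zeta\|A\|_2\le\E f$. This proves (ii).
\end{proof}

\end{document}
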